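\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\def\mR{\mathbb{R}}
\def\mRd{\mathbb{R}^d}
\def\mZd{\mathbb{Z}^d}
\def\ve{\varepsilon}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Superconvergence for Optimal Transport]{Superconvergence and Error Expansions for Semi-Discrete Optimal Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semi-discrete method approximates an optimal transport map by replacing the source measure with Dirac masses and sending each node to the barycenter of its Laguerre cell. Li and Nochetto proved the rate $O(h^{1/2})$ for this map in a weighted $L^2$ norm. Later stability results improve it to $O(h)$, the size of one cell. We show that on Cartesian grids the map is second order accurate. For smooth positive densities on smooth convex domains, in any dimension $d\ge2$, the error at a node at distance $\rho$ from the boundary is $O(h^2/(h+\rho))$. The sharp rate in the weighted $L^2$ norm is $h^{3/2}$. We also identify the $h^2$ term of the error. With multilinear weights, two solves and Richardson extrapolation then give the map with any order below three in the interior. In contrast, the fully-discrete method is in general at most first order.
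\end{abstract}

\maketitle

\section{Introduction}

Optimal transport (OT) with quadratic cost selects a canonical map between two probability densities. In many applications this map, rather than the cost, is the quantity of interest. A standard way to compute it is the semi-discrete method \cite{AHA,Merigot,Levy,KMT}, which goes back to the scheme of Oliker and Prussner \cite{OP} for the Monge-Amp\`ere equation. Below we recall the method, review what is known about its accuracy, and describe our results.

\subsection{Semi-Discrete Optimal Transport}
Let $\mu=f\,dx$ and $\nu=g\,dy$ be probability measures on bounded domains $X,Y\subset\mRd$. By Brenier's theorem \cite{Brenier}, the map that minimizes $\int_X|x-T(x)|^2d\mu$ subject to $T_\#\mu=\nu$ is the gradient $T=\nabla\varphi$ of a convex function. If $\varphi$ is smooth, then
\begin{equation}\label{eq:MA}
g(\nabla\varphi)\det D^2\varphi=f\quad\text{in }X,\qquad \nabla\varphi(X)=Y.
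\end{equation}

We discretize $\mu$ on the grid $x_i=hi$, $i\in\mZd$, by
\begin{equation}\label{eq:weights}
\mu_h=\sum_{i\in\cN}f_i\delta_{x_i},\qquad
f_i=\int_X\phi\Big(\frac xh-i\Big)d\mu(x),\qquad \cN=\{i:f_i>0\}.
\end{equation}
Two kernels $\phi$ are allowed. The \emph{Voronoi weights} correspond to the indicator function of $[-\frac12,\frac12)^d$; this is the construction of \cite{LN} on a grid. The \emph{multilinear weights} correspond to $\phi_*(z)=\prod_{l=1}^d(1-|z^l|)_+$, where $z^l$ denotes the $l$-th coordinate. The grid is not fitted to $\partial X$.

The semi-discrete scheme computes a nodal function $\varphi_h$ whose \emph{Laguerre cells}
\[
F_i=\big\{y\in Y:\ \varphi_h(x_j)\ge\varphi_h(x_i)+y\cdot(x_j-x_i)\quad\forall j\in\cN\big\}
\]
satisfy $\nu(F_i)=f_i$ for all $i\in\cN$. Such a function exists \cite{AHA}. Following \cite{LN}, the discrete transport map is the barycenter
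\begin{equation}\label{eq:Th}
T_h(x_i)=\frac1{f_i}\int_{F_i}y\,g(y)\,dy.
\end{equation}
The fully-discrete scheme also replaces $\nu$ by Dirac masses, solves a linear program, and takes the corresponding discrete barycenters.

\subsection{Known Error Estimates and Our Contribution}
Building on a stability inequality of Gigli \cite{Gigli}, Li and Nochetto \cite{LN} showed that for Lipschitz $T$ both schemes satisfy
\begin{equation}\label{eq:LN}
\Big(\sum_i f_i\,|T(x_i)-T_h(x_i)|^2\Big)^{1/2}\le Ch^{1/2}.
\end{equation}
Berman \cite{Berman} had obtained the same exponent for the gradient of the convex envelope of $\varphi_h$. If $T$ is bi-Lipschitz, the stability bounds of Manole, Balakrishnan, Niles-Weed and Wasserman \cite{MBNW} and of Balakrishnan and Manole \cite[Theorem 3]{BM} improve \eqref{eq:LN} to $O(h)$. These arguments bound the mean of $|T(x_i)-y|^2$ over the whole cell, so they cannot go below the cell size.

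Finer information is available for averaged quantities. Goldman, Huesmann and Otto \cite{GHO} linearized the transport between a rough measure and the Lebesgue measure, with a quadratic error for local averages of the displacement. In our scaling that error is $h^2/r$ on balls of radius $r$, which is again first order for a single cell. Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} proved integral estimates for potentials with a nearly quadratic Wasserstein remainder. For the Dirichlet problem on translation invariant nodes, Nochetto and Zhang \cite{NZ} proved pointwise rates for the potential, and Neilan and Zhang \cite{NeZ} proved discrete $W^2_p$ estimates. We know of no estimate beyond first order for the map \eqref{eq:Th}, and of no asymptotic expansion of its error.

We prove both, for smooth positive densities on smooth convex domains. Let
\[
\rho_i:=h+\dist(x_i,\mRd\setminus X).
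\]
Our first main result, Theorem \ref{T:super}, is the pointwise estimate
\begin{equation}\label{eq:intro1}
|T(x_i)-T_h(x_i)|\le C\,\frac{h^2}{\rho_i}\qquad\forall i\in\cN.
\end{equation}
In fact the whole cell $F_i$ lies within this distance of an explicit polytope, an affine image of the Voronoi cell of $\mZd$ in the metric $D^2\varphi(x_i)$. It follows that the left-hand side of \eqref{eq:LN} is $O(h^{3/2})$, and this exponent is sharp.

Our second main result, Theorem \ref{T:expansion}, is the interior expansion
\begin{equation}\label{eq:intro2}
T_h(x_i)=T(x_i)+h^2\,T_2(x_i)+O(h^{2+\alpha}).
\end{equation}
For multilinear weights it holds with every $\alpha<1$. The field $T_2$ does not depend on $h$. It is determined by a linear Neumann problem whose data are the second moments of lattice Voronoi cells. Hence $(4T_{h/2}-T_h)/3$ approximates $T$ with order $2+\alpha$, although the cells cut by the boundary change irregularly with $h$.

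There are three obstacles. The scheme is inconsistent at order one in the cut cells. The masses of the cells are only $C^{1,1}$ functions of the nodal values, because the combinatorial type of the cells changes. Finally, the scheme is close to its linearization only when the error in the slopes is $o(h)$, which is just beyond what stability provides. We treat the first obstacle by duality, the second by writing the consistency error in conservative form, and the third by a Liouville theorem on $\mZd$.

\subsection{Outline}
Section \ref{S:prelim} contains the assumptions and two auxiliary lemmas. In Section \ref{S:local} we show that every cell lies within $O(h)$ of its expected position. In Section \ref{S:lattice} we rewrite the scheme as a difference equation and prove the Liouville theorem. We prove \eqref{eq:intro1} in Section \ref{S:super} and \eqref{eq:intro2} in Section \ref{S:expansion}. Section \ref{S:fully} shows that neither result extends to the fully-discrete scheme.

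\section{Regularity, Quadrature and Duality}\label{S:prelim}

The following assumption is in force throughout the paper.

\begin{Assumption}[smooth data]\label{A:data}
The sets $X,Y\subset\mRd$, $d\ge2$, are bounded, open and convex with $C^\infty$ boundaries. The densities $f\in C^\infty(\overline X)$ and $g\in C^\infty(\overline Y)$ are strictly positive.
\end{Assumption}

Chen, Liu and Wang \cite[Theorem 1.1]{CLW} proved that $\varphi\in C^{2,\alpha}(\overline X)$ for positive H\"older densities on bounded convex $C^{1,1}$ domains. Problem \eqref{eq:MA} is then uniformly elliptic and oblique, and Schauder theory gives $\varphi\in C^\infty(\overline X)$. We fix smooth extensions of $\varphi,f,g$ to neighborhoods of $\overline X$ and $\overline Y$. On a convex neighborhood of $\overline X$ we have, for some $\lambda\ge1$,
\[
\lambda^{-1}I\le H:=D^2\varphi\le\lambda I.
\]
We write $S=T^{-1}$. The constants $c,C>0$ depend on the data but not on $h$, and $h$ is always small enough in terms of the data. All nodes of $\cN$ lie in the convex set $X^h=\{x:\dist(x,X)\le\sqrt d\,h\}$.

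We call $\alpha\in(0,1)$ \emph{admissible} in either of the following cases:
\begin{enumerate}[$\bullet$]
\item the weights are multilinear;
\item the weights are Voronoi, $\partial X$ has positive Gauss curvature, and either $d\ge3$ or $\alpha<\frac12$.
\end{enumerate}
This notion is needed only for the expansion \eqref{eq:intro2}. We set $\kappa=\frac1{12}$ for Voronoi weights and $\kappa=\frac16$ for multilinear weights, so that $\int\phi(z)\,z\otimes z\,dz=\kappa I$.

\begin{Lemma}[quadrature error]\label{L:quad}
For $\zeta\in C^2(X^h)$ we have
\begin{equation}\label{eq:quad1}
\Big|\int\zeta\,d(\mu_h-\mu)\Big|\le Ch^2\int_X\ \sup_{|x'-x|\le\sqrt d\,h}\big(|\nabla\zeta|+|D^2\zeta|\big)(x')\,dx.
\end{equation}
If $\alpha$ is admissible, then
\begin{equation}\label{eq:quad2}
\int\zeta\,d(\mu_h-\mu)=\frac{\kappa h^2}2\int_X\Delta\zeta\,d\mu+O\big(h^{2+\alpha}\|\zeta\|_{C^{2,\alpha}(X^h)}\big).
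\end{equation}
\end{Lemma}

\begin{proof}
We apply Taylor's formula at $x$ in the identity
\[
\int\zeta\,d(\mu_h-\mu)=\int_X\sum_i\phi(x/h-i)\big(\zeta(x_i)-\zeta(x)\big)\,d\mu(x).
\]
The first order term vanishes for multilinear weights. For Voronoi weights, the $l$-th component of $\sum_i\phi(x/h-i)(x_i-x)$ is $-h^2\partial_l[\beta(x^l/h)]$, where $\beta(t)=\frac12\dist(t,\mathbb Z)^2-\frac1{24}$ is periodic with mean zero. The first order term is then
\begin{equation}\label{eq:firstorder}
h^2\sum_l\Big(\int_X\partial_l(f\partial_l\zeta)\,\beta(x^l/h)\,dx-\int_{\partial X}f\,\partial_l\zeta\,\mathbf n^l\beta(x^l/h)\,dS\Big),
\end{equation}
where $\mathbf n$ is the outer normal. The trace inequality in $W^1_1(X)$ now gives \eqref{eq:quad1}.

The matrix $h^{-2}\sum_i\phi(x/h-i)(x_i-x)\otimes(x_i-x)$ is a bounded periodic function of $x/h$ with mean $\kappa I$. Moreover, a bounded periodic function of $x/h$ with mean zero integrates to $O(h^\alpha)$ against a function in $C^\alpha(\overline X)$. For \eqref{eq:quad2} it thus remains to bound the surface integral in \eqref{eq:firstorder}. By the curvature condition, $x^l$ has two critical points on $\partial X$, both nondegenerate. We remove their neighborhoods of radius $h^{1/2}$ and integrate by parts once on the rest, using a bounded primitive of $\beta$. This bounds the integral by
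\[
C\|\zeta\|_{C^2}\Big(h^{(d-1)/2}+h\int_{h^{1/2}}^1t^{d-4}\,dt\Big)\le Ch^\alpha\|\zeta\|_{C^2}.\qedhere
\]
\end{proof}

Given a Lipschitz function $a$ on $\overline X$ with $\int_Xa\,dx=0$, consider the linearization of \eqref{eq:MA},
\begin{equation}\label{eq:dual}
\dv(fH^{-1}\nabla\zeta)=a\ \text{ in }X,\qquad H^{-1}\nabla\zeta\cdot\mathbf n=0\ \text{ on }\partial X,\qquad\int_X\zeta\,dx=0.
\end{equation}
This is a Neumann problem with smooth coefficients on a smooth domain. We use the classical estimates \cite{ADN,AQ}
\begin{gather*}
\|\zeta\|_{C^{2,\alpha}}\le C\|a\|_{C^{0,1}},\qquad \|\zeta\|_{W^2_2}\le C\|a\|_{L^2},\\
\|\nabla\zeta\|_{L^q}\le C\sup\Big\{\int_Xa\psi\,dx:\ \|\nabla\psi\|_{L^{q'}}\le1\Big\},\qquad 1<q<\infty,
\end{gather*}
as well as local Schauder estimates. We extend $\zeta$ to $X^h$ by a higher order reflection along normals. This preserves the $C^{2,\alpha}$ bound, and controls $|\nabla\zeta|+|D^2\zeta|$ at each point by its values at points of $\overline X$ within distance $Ch$.

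For $z\in\overline X$ and $0<s\le10\diam X$ we write $X_s(z)=X\cap B_s(z)$. This is a convex set of volume at least $cs^d$. We call $a$ an \emph{$s$-atom} at $z$ if it vanishes outside $B_s(z)$, has integral zero over $X$, and satisfies $|a|+s|\nabla a|\le s^{-d}$.

\begin{Lemma}[decay for the dual problem]\label{L:dual}
If $a$ is an $s$-atom at $z$ and $s\ge h$, then the solution of \eqref{eq:dual} satisfies
\[
|\nabla\zeta(x)|+|D^2\zeta(x)|\le Cs^{1/2}\big(s+|x-z|\big)^{-d-1/2}\qquad\forall x\in X^h.
\]
\end{Lemma}

\begin{proof}
Take $q'=2d$, so that $d/q=d-\frac12$. The Poincar\'e inequality on $X_s(z)$ gives $\|\nabla\zeta\|_{L^q}\le Cs\|a\|_{L^q}\le Cs^{1/2}$. Let $x\in\overline X$ and $r=s+|x-z|$. The local Schauder estimate reads
\[
|\nabla\zeta(x)|+r|D^2\zeta(x)|\le Cr^{-d/q}\|\nabla\zeta\|_{L^q}+C\sup_{X_{r/4}(x)}\big(r|a|+r^2|\nabla a|\big).
\]
The last term vanishes unless $r\le3s$. Both terms are therefore at most $Cs^{1/2}r^{1/2-d}$. Since $r$ is bounded, the assertion follows in $\overline X$, and by reflection in $X^h$.
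\end{proof}

\section{Localization of Laguerre Cells}\label{S:local}

This section is preparatory, and uses the grid only through \eqref{eq:quad1}. We first pull the scheme back to $X$. Let
\begin{gather*}
u_i=\varphi_h(x_i)-\varphi(x_i),\qquad \cD(x',x)=\varphi(x')-\varphi(x)-T(x)\cdot(x'-x),\\
w(x)=\min_{i\in\cN}\big(u_i+\cD(x_i,x)\big),\qquad x\in X.
\end{gather*}
Note that $\frac1{2\lambda}|x'-x|^2\le\cD(x',x)\le\frac\lambda2|x'-x|^2$. The minimum is attained at $i$ exactly when $T(x)\in F_i$. In that case we put $R(x)=x_i$, breaking ties by a fixed order, and $\xi(x)=R(x)-x$. Then
\begin{equation}\label{eq:basic}
R_\#\mu=\mu_h,\qquad\nabla w=-H\xi\ \text{ a.e.},\qquad\big(R(x)-R(x')\big)\cdot\big(T(x)-T(x')\big)\ge0.
\end{equation}
If $\zeta$ solves \eqref{eq:dual}, integration by parts gives $\int_Xwa\,dx=\int_X\xi\cdot\nabla\zeta\,d\mu$. Hence
\begin{equation}\label{eq:identity}
\int_Xwa\,dx=\int\zeta\,d(\mu_h-\mu)-\int_X\big(\zeta(R)-\zeta-\nabla\zeta\cdot\xi\big)\,d\mu.
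\end{equation}
Linearizations of this kind appear in \cite{GHO} and, with the dual problem \eqref{eq:dual}, in \cite{GMS}. Step 1 below is a boundary version of the familiar passage from $L^2$ to $L^\infty$ bounds for monotone maps; see \cite[Lemma 2.9]{GHO}.

\begin{Proposition}[localization]\label{P:local}
We have $|\xi|\le Ch$ in $X$, whence $F_i\subset B_{Ch}(T(x_i))$ for all $i\in\cN$. Moreover,
\begin{gather}
\Big|\int_Xwa\,dx\Big|\le Ch^2\quad\text{for every $s$-atom $a$ with $s\ge h$},\label{eq:atom}\\
|u_i-u_j|\le Ch^2\log(2+|i-j|)\qquad\forall i,j\in\cN,\label{eq:log}\\
|w(x)-u_i|\le Ch^2\qquad\text{if } x\in X,\ i\in\cN,\ |x-x_i|\le\sqrt d\,h.\label{eq:wu}
\end{gather}
\end{Proposition}

\begin{proof}
Set
\[
\delta=h+\sup_X|\xi|,\qquad E(s)=\sup_{z\in\overline X}\ s^{-d}\int_{X_s(z)}\big(h^2+|\xi|^2\big)\,dx.
\]
Clearly $E(s)\le C\delta^2$. For $s\le r$ we have $E(s)\le(r/s)^dE(r)$ and, by covering, $E(r)\le CE(s)$.

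\emph{Step 1: $\delta^2\le CE(\delta)$.}
This is clear if $\delta\le8\lambda^2\sqrt d\,h$. Otherwise choose $z\in X$ with $s:=|\xi(z)|\ge\delta/2$. The point $T(R(z))$ lies within $\lambda\sqrt d\,h\le s/(4\lambda)$ of $Y$. Thus $Y'=Y\cap B_{s/(2\lambda)}(T(R(z)))$ has volume at least $cs^d$. For $y\in Y'$, the vector $v=y-T(z)$ satisfies
\[
v\cdot\xi(z)\ge\frac{s^2}{2\lambda},\qquad|v|\le2\lambda s.
\]
Let $t=(16\lambda^4)^{-1}$ and $x=S(T(z)+tv)$, which lies in $X$ because $Y$ is convex. Then $|x-z|\le2\lambda^2ts<s$, and the monotonicity in \eqref{eq:basic} yields
\[
\xi(x)\cdot v\ge\xi(z)\cdot v-(x-z)\cdot v\ge\frac{s^2}{2\lambda}-4\lambda^3ts^2=\frac{s^2}{4\lambda}.
\]
So $|\xi|\ge s/(8\lambda^2)$ on a subset of $X_\delta(z)$ of volume at least $cs^d$, which proves the claim.

\emph{Step 2: an energy inequality.}
Let $\omega\ge0$ be Lipschitz, $\omega_h=\sum_i\phi(\cdot/h-i)\,\omega(x_i)$, and $\bar w\in\mR$. We have $u_i\ge w(x)-\cD(x_i,x)$, with equality if $x_i=R(x)$. Evaluating $\sum_if_i\,\omega(x_i)(u_i-\bar w)$ once with $R_\#\mu=\mu_h$ and once with \eqref{eq:weights}, we find
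\[
\int_X\omega(R)\big(w-\bar w-\cD(R,\cdot)\big)d\mu\ge\int_X\omega_h\,(w-\bar w-Ch^2)\,d\mu.
\]
Therefore
\begin{equation}\label{eq:energy}
\frac1{2\lambda}\int_X\omega(R)|\xi|^2d\mu\le\int_X\big(\omega(R)-\omega_h\big)(w-\bar w)\,d\mu+Ch^2\int_X\omega_h\,d\mu.
\end{equation}
The choice $\omega=1$ gives $\int_X|\xi|^2dx\le Ch^2$. By Step 1, $\delta^{d+2}\le Ch^2$, so $\delta\to0$ as $h\to0$.

\emph{Step 3: oscillation of $w$.}
Let $a$ be an $s$-atom at $z$ with $s\ge\delta$. The weight $s+|x-z|$ changes by a bounded factor over distances $\sqrt d\,\delta$. Hence \eqref{eq:identity}, \eqref{eq:quad1} and Lemma \ref{L:dual} (decay for the dual problem) imply
\begin{equation}\label{eq:atomE}
\Big|\int_Xwa\,dx\Big|\le C\int_X\frac{s^{1/2}\,(h^2+|\xi|^2)}{(s+|x-z|)^{d+1/2}}\,dx\le CE(s),
\end{equation}
where we summed over dyadic annuli. Fix $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Let $w_s(z)$ be the average of $w$ over $X$ with weight $\eta((\cdot-z)/s)$. The difference of two nearby normalized weights is a bounded multiple of a $3s$-atom, so
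\begin{equation}\label{eq:chain}
|w_s(z)-w_{s'}(z')|\le CE(s)\qquad\text{if }|z-z'|\le s,\quad\delta\le s\le s'\le2s.
\end{equation}
Now let $r\le\diam X$ and $s=\theta r\ge\delta$ with $0<\theta<1$. Cover $X_{4r}(z)$ by sets $X_s(z')$ with bounded overlap. On each of them we apply the Poincar\'e inequality to $w-w_s(z')$, and we compare $w_s(z')$ with $w_s(z)$ by repeated use of \eqref{eq:chain}. This gives
\begin{equation}\label{eq:osc}
\Big(r^{-d}\int_{X_{4r}(z)}|w-w_s(z)|^2dx\Big)^{1/2}\le C\theta rE(r)^{1/2}+C\theta^{-d-1}E(r).
\end{equation}

\emph{Step 4: conclusion.}
Let $r=N\delta$ with $N\ge\sqrt d/\theta$. In \eqref{eq:energy} take $\bar w=w_s(z)$ and a cutoff $\omega$ that equals one on $B_{2r}(z)$, vanishes outside $B_{3r}(z)$, and has Lipschitz constant $1/r$. Then $\omega(R)=1$ on $X_r(z)$. The function $\omega(R)-\omega_h$ vanishes outside $B_{4r}(z)$ and is bounded by $C(h+|\xi|)/r$. The Cauchy-Schwarz inequality, \eqref{eq:osc} and $E(r)^{1/2}\le C\delta$ yield
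\[
E(r)\le Ch^2+C\big(\theta+\theta^{-d-1}N^{-1}\big)E(r).
\]
We fix $\theta$ small and then $N$ large; the condition $r\le\diam X$ holds for small $h$ by Step 2. We obtain $E(N\delta)\le Ch^2$, and Step 1 gives $\delta\le Ch$.

For $h\le s\le\delta$, an $s$-atom is now a bounded multiple of a $\delta$-atom, so \eqref{eq:atomE} implies \eqref{eq:atom}. The function $w$ has Lipschitz constant $Ch$, and equals $u_i+O(h^2)$ on the nonempty set $S(F_i)\subset B_{Ch}(x_i)$. This proves \eqref{eq:wu} and $|w-w_\delta|\le Ch^2$. Summing \eqref{eq:chain} over the dyadic scales between $\delta$ and $C\delta+|x_i-x_j|$ proves \eqref{eq:log}.
\end{proof}

\section{The Scheme as a Difference Equation}\label{S:lattice}

We pass to the rescaled error $U_i=h^{-2}u_i$ and write $\nabla_kU_i=U_{i+k}-U_i$. Proposition \ref{P:local} (localization) says that these differences are bounded for bounded $k$. Our goal is to show that they are $O(h/\rho_i)$.

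For $0\le t\le1$, let $F_i^t$ be the Laguerre cells of the nodal function $(1-t)\varphi+t\varphi_h$. A point $T(x_i)+hp\in Y$ belongs to $F_i^t$ if and only if
\begin{equation}\label{eq:constraints}
p\cdot k\le b_k(x_i,h)+t\nabla_kU_i\qquad\text{whenever }i+k\in\cN,
\end{equation}
where
\[
b_k(x,\tau)=\int_0^1(1-s)\,H(x+s\tau k)k\cdot k\,ds\ge\frac{|k|^2}{2\lambda}.
\]
For nodes away from $\partial X$, the inequalities with $k=\pm e_l$ confine $p$ to a fixed ball. By \eqref{eq:log}, those with $|k|>k_0$ are then redundant, where $k_0$ is a large constant. We set
\[
K=\{k\in\mZd:0<|k|\le k_0\},\qquad|\nabla U|_i=\max_{k\in K}|\nabla_kU_i|.
\]
Since all cells $F_i$ are nonempty, $\varphi_h$ is convex along grid lines. The inequality for $k$ therefore implies the one for $mk$, $m\ge2$. It suffices to retain the set $K_0$ of \emph{primitive} vectors of $K$, namely those with coprime entries.

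Let $n_i=\dist(x_i,\mRd\setminus X)/h$. We call $i$ \emph{interior} if $n_i\ge n_*$. Here $n_*\ge16k_0$ is a constant so large that the cells and kernels attached below to $i$ and to its neighbors $i+k$, $k\in K$, do not reach the boundaries. For all these nodes,
\begin{equation}\label{eq:cell}
F_i^t=T(x_i)+hP\big(b(x_i,h)+t\nabla U_i\big),\qquad P(b):=\{p:\ p\cdot k\le b_k\ \ \forall k\in K_0\}.
\end{equation}
Likewise $P(b(x,0))=H(x)V(x)$, where
\begin{equation}\label{eq:V}
V(x)=\big\{z\in\mRd:\ H(x)z\cdot z\le H(x)(z-k)\cdot(z-k)\quad\forall k\in\mZd\big\}
\end{equation}
is the Voronoi cell of $\mZd$ in the metric $H(x)$. It is symmetric about the origin and has volume one.

The derivative formula in the next lemma is standard; see \cite{KMT}. What we need is the Lipschitz continuity of the derivative, also when facets appear or disappear.

\begin{Lemma}[integrals over polytopes]\label{L:polytope}
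Let $\mathcal B=\{b\in\mR^{K_0}:b_k+b_{-k}>0\ \forall k\}$, and let $G(p,\vartheta)$ be smooth in $p$ and in a parameter $\vartheta$. Then $I(b,\vartheta)=\int_{P(b)}G\,dp$ has Lipschitz first derivatives for bounded $b\in\mathcal B$ and bounded $\vartheta$, and
\[
\frac{\partial I}{\partial b_k}=\frac1{|k|}\int_{P_k(b)}G\,dS,\qquad P_k(b):=P(b)\cap\{p\cdot k=b_k\}.
\]
\end{Lemma}

\begin{proof}
For $b\in\mathcal B$, the inequality with index $-k$ holds strictly on the hyperplane $\{p\cdot k=b_k\}$. Thus $P_k(b)$ is cut out of this hyperplane by vectors of $K_0$ that are not parallel to $k$. Given $b'\in\mathcal B$, translate $P_k(b')$ along $k$ into the same hyperplane. The two bounded sets differ by a subset of finitely many slabs of width $C|b-b'|$. Hence the facet integral is Lipschitz. By Fubini's theorem, $|k|^{-1}$ times this integral is the partial derivative of $I$. The derivatives in $\vartheta$ are integrals of the same form as $I$, so they are Lipschitz as well.
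\end{proof}

We define the limiting coefficients
\[
\sigma_k(x)=\frac{g(T(x))}{|k|}\int_{P_k(b(x,0))}dS\quad(k\in K_0),\qquad\sigma_k=0\quad(k\in K\setminus K_0).
\]
They are nonnegative, Lipschitz on $\overline X$, and even in $k$.

\begin{Proposition}[conservative error equation]\label{P:equation}
At interior nodes,
\begin{equation}\label{eq:error}
\sum_{k\in K}\sigma_{i,k}\nabla_kU_i=r_i:=\sum_{k\in K}\Psi_{i,k},\qquad|r_i|\le Ch^2,
\end{equation}
where $\sigma_{i+k,-k}=\sigma_{i,k}$ and $\Psi_{i+k,-k}=-\Psi_{i,k}$. Moreover, there are Lipschitz functions $q_k$, independent of $h$, such that
\begin{equation}\label{eq:coeff}
|\sigma_{i,k}-\sigma_k(x_i)|\le C\big(h+|\nabla U|_i\big),\qquad|\Psi_{i,k}-hq_k(x_i)|\le Ch^2.
\end{equation}
\end{Proposition}

\begin{proof}
The offsets in \eqref{eq:cell} belong to $\mathcal B$ for $t=0$. They do so for $t=1$ because $F_i$ has positive volume, and hence for all $t\in[0,1]$. Lemma \ref{L:polytope} (integrals over polytopes) gives
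\[
\frac{f_i-\nu(F_i^0)}{h^d}=\sum_{k\in K_0}\sigma_{i,k}\nabla_kU_i,\qquad
\sigma_{i,k}=\frac{h^{1-d}}{|k|}\int_0^1\int_{F_i^t\cap F_{i+k}^t}g\,dS\,dt,
\]
together with the first bound in \eqref{eq:coeff}. We put $\sigma_{i,k}=0$ for $k\notin K_0$.

To write the left-hand side as a sum of fluxes, fix an even function $\chi\in C_c^\infty(\mRd)$ whose integer translates sum to one. Let
\[
\chi_j=\chi(\cdot/h-j),\qquad\pi_j=\phi(\cdot/h-j)-\mathbf 1_{S(F_j^0)},
\]
with $F_j^0=\emptyset$ for $j\notin\cN$. Both functions are supported within $Ch$ of $x_j$, with $C$ independent of $k_0$, because $\min_j\cD(x_j,\cdot)\le Ch^2$ in $X$. Since $\sum_j\pi_j=0$ a.e.\ in $X$, for $k_0$ large we get
\[
f_i-\nu(F_i^0)=\int_X\pi_i\,d\mu=\sum_{k\in K}\int_X\big(\pi_i\chi_{i+k}-\pi_{i+k}\chi_i\big)\,d\mu.
\]
A change of variables shows that $\int_X\pi_i\chi_{i+k}\,d\mu=h^dQ_k(x_i,h)$, where
\begin{align*}
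Q_k(x,\tau)&=\int_{\mRd}\phi(z)\chi(z-k)f(x+\tau z)\,dz\\
&\quad-\int_{P(b(x,\tau))}\chi\Big(\int_0^1DS\big(T(x)+s\tau p\big)p\,ds-k\Big)\,g\big(T(x)+\tau p\big)\,dp.
\end{align*}
By Lemma \ref{L:polytope}, $Q_k$ is of class $C^{1,1}$ for $x$ near $\overline X$ and $|\tau|$ small. Since $\phi$, $\chi$ and $V(x)$ are symmetric, $Q_k(x,0)=Q_{-k}(x,0)$. Therefore
\[
\Psi_k(x,\tau):=Q_k\big(x-\tfrac\tau2k,\tau\big)-Q_{-k}\big(x+\tfrac\tau2k,\tau\big)
\]
is of class $C^{1,1}$, is odd in $k$, and vanishes for $\tau=0$. The equation in \eqref{eq:error} holds with $\Psi_{i,k}=\Psi_k(x_i+\frac h2k,h)$. The second bound in \eqref{eq:coeff} holds with $q_k=\partial_\tau\Psi_k(\cdot,0)$. Finally $|\nabla_x\Psi_k(\cdot,h)|\le Ch$, whence
\[
|r_i|=\frac12\Big|\sum_{k\in K}\Big(\Psi_k\big(x_i+\tfrac h2k,h\big)-\Psi_k\big(x_i-\tfrac h2k,h\big)\Big)\Big|\le Ch^2.\qedhere
\]
\end{proof}

The first bound in \eqref{eq:coeff} is useful only where $|\nabla U|$ is small. We obtain this smallness by compactness, in the spirit of Avellaneda and Lin \cite{AL}. The rigidity statement we need is an elementary relative of the Liouville theorems for the Monge-Amp\`ere equation with periodic data \cite{CL,JLTT}. The growth bound \eqref{eq:log} allows a short direct proof.

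\begin{Lemma}[Liouville theorem on the lattice]\label{L:Liouville}
Let $H_0$ be symmetric positive definite, and let $W:\mZd\to\mR$ satisfy $|W_i-W_j|\le C_0\log(2+|i-j|)$. If the sets
\[
\Pi_j=\big\{p:\ p\cdot k\le\tfrac12H_0k\cdot k+\nabla_kW_j\quad\forall k\in\mZd\big\},\qquad j\in\mZd,
\]
all have the same positive volume, then $W$ is constant.
\end{Lemma}

\begin{proof}
The sets $\Pi_j$ are uniformly bounded and are determined by a fixed finite set of vectors $k$. The hypotheses are thus preserved under translations, addition of constants, and pointwise limits. Fix $v=\pm e_l$ and let $m=\sup_j\nabla_vW_j$. It is enough to prove $m=0$. After translating along a maximizing sequence and passing to a limit, we may assume that $\mathcal S=\{j:\nabla_vW_j=m\}$ is nonempty.

Let $j\in\mathcal S$. For every $k$,
\begin{equation}\label{eq:slide}
\nabla_kW_{j+v}-\nabla_kW_j=\nabla_vW_{j+k}-m\le0.
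\end{equation}
Hence $\Pi_{j+v}\subset\Pi_j$. These convex bodies have equal volume, so they coincide. If the inequality with index $k$ is an equality at some point of $\Pi_j$, then \eqref{eq:slide} must be an equality, that is $j+k\in\mathcal S$.

The set $H_0j+\Pi_j$ consists of those $y$ for which $j$ minimizes $\frac12H_0j\cdot j+W_j-y\cdot j$. These sets form a locally finite closed cover of $\mRd$. We have shown that any of them that touches a set with index in $\mathcal S$ has its own index in $\mathcal S$. Since $\mRd$ is connected, $\mathcal S=\mZd$. Then $W_{nv}-W_0=nm$ for all $n$, and the growth bound forces $m=0$.
\end{proof}

\begin{Corollary}[small differences]\label{C:small}
For every $\ve>0$ there is $n_\ve\ge n_*$, independent of $h$, such that $|\nabla U|_i\le\ve$ whenever $n_i\ge n_\ve$.
\end{Corollary}

\begin{proof}
Otherwise there is a sequence of grids and nodes $i$ with $n_i\to\infty$, hence $h\to0$, and $|\nabla U|_i>\ve$. By \eqref{eq:log}, along a subsequence $x_i\to\bar x\in\overline X$ and $U_{i+j}-U_i\to W_j$ for all $j\in\mZd$. The limit $W$ is nonconstant and satisfies the logarithmic bound. Let $H_0=H(\bar x)$. Passing to the limit in $h^{-d}\nu(F_{i+j})=h^{-d}f_{i+j}$ by means of \eqref{eq:constraints}, we get $g(T(\bar x))\,|\Pi_j|=f(\bar x)$ for all $j$. This contradicts Lemma \ref{L:Liouville}.
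\end{proof}

\section{Superconvergence for Semi-Discrete Schemes}\label{S:super}

We now turn the qualitative information of Corollary \ref{C:small} (small differences) into a rate. For an array $\Phi=(\Phi_{j,k})$ and a finitely supported lattice function $\Theta$, we write
\[
\langle\Phi,\nabla\Theta\rangle=\frac12\sum_j\sum_{k\in K}\Phi_{j,k}\nabla_k\Theta_j.
\]
If $\Phi_{j+k,-k}=-\Phi_{j,k}$, this equals $-\sum_j\Theta_j\sum_k\Phi_{j,k}$.

\begin{Lemma}[representation of differences]\label{L:dipole}
Let $x_i\in X$, $v\in K$ and $n\ge n_*$. There are lattice functions $\Theta$ and $A$, supported in $|j-i|\le n+k_0$, such that every lattice function $Z$ satisfies
\begin{equation}\label{eq:repr}
\nabla_vZ_i=-\big\langle\sigma_k(x_i)\nabla_kZ_j,\nabla\Theta\big\rangle-\sum_jZ_jA_j.
\end{equation}
Moreover $\sum_jA_j=0$ and
\begin{gather*}
|\Theta_j|\le C(1+|j-i|)^{1-d},\qquad|\nabla\Theta|_j\le C(1+|j-i|)^{-d},\\
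|A_j|+n|\nabla A|_j\le Cn^{-d-1}.
\end{gather*}
\end{Lemma}

\begin{proof}
For $x\in\overline X$, the operator $L=\sum_k\sigma_k(x)\nabla_k$ has symbol $-\hat\sigma$, where $\hat\sigma(\theta)=\sum_k\sigma_k(x)(1-\cos k\cdot\theta)$. Any two tiles of the tiling $V(x)+\mZd$ are joined by a chain of tiles that share facets. Hence the vectors $k$ with $\sigma_k(x)>0$ generate $\mZd$, and $\hat\sigma(\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^d$. The constant is uniform in $x$ by continuity of $\sigma_k$ and compactness.

Take $x=x_i$, and let $\Gamma$ be the lattice function with Fourier series $(1-e^{-\mathrm{i}v\cdot\theta})/\hat\sigma(\theta)$. Then $L\Gamma=\delta_v-\delta_0$. The derivatives of order $\ell$ of this series are $O(|\theta|^{-1-\ell})$. In a smooth dyadic decomposition, the frequencies $|\theta|\sim t$ contribute at most $C_\ell\,t^{d-1+m}(1+t|j|)^{-\ell}$ to an $m$-th difference of $\Gamma$ at $j$, for any $\ell$. Summing over $t$ and using $d\ge2$, we find that these differences are $O((1+|j|)^{1-d-m})$.

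Let $\Theta_{i+j}=\eta(j/n)\Gamma_j$, with $\eta$ as in Section \ref{S:local}. Its differences obey the same bounds. Let $A=L\Theta-\delta_{i+v}+\delta_i$. Then $A$ has zero sum and vanishes for $|j-i|\le n/4$. Since $\sigma_k=\sigma_{-k}$, the operator $L$ is a combination of second differences, which gives the bounds for $A$. Finally, \eqref{eq:repr} follows by summing $\sum_jZ_j(L\Theta)_j$ by parts.
\end{proof}

We denote the Hausdorff distance by $\dist_{\mathcal H}$.

\begin{Theorem}[superconvergence of cells and barycenters]\label{T:super}
Let Assumption \ref{A:data} hold, and let $\mu_h$ be given by Voronoi or multilinear weights. Then for all $i\in\cN$
\begin{equation}\label{eq:super}
|T(x_i)-T_h(x_i)|+\dist_{\mathcal H}\big(F_i,\ T(x_i)+hH(x_i)V(x_i)\big)\le C\,\frac{h^2}{\rho_i},
\end{equation}
where $V$ is defined in \eqref{eq:V}. At interior nodes we also have $|\nabla U|_i\le Ch/\rho_i$.
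\end{Theorem}

\begin{proof}
\emph{Step 1: a quadratic inequality.}
Let $n_*\le n\le n_i/4$ and $G=\max_{|j-i|\le2n}|\nabla U|_j$. We claim that
\begin{equation}\label{eq:quadratic}
|\nabla U|_i\le C_1\Big(\frac1n+hn\,G+G^2\log n\Big).
\end{equation}
Combining \eqref{eq:repr} for $Z=U$ with \eqref{eq:error} gives
\[
\nabla_vU_i=\sum_jr_j\Theta_j+\big\langle(\sigma_{j,k}-\sigma_k(x_i))\nabla_kU_j,\nabla\Theta\big\rangle-\sum_jU_jA_j.
\]
The first term is at most $Ch^2n\le C/n$, because $hn\le\diam X$. By \eqref{eq:coeff}, the second is at most
\[
C\sum_{|j-i|\le2n}\frac{\big(h+h|j-i|+G\big)\,G}{(1+|j-i|)^d}\le C\big(hn\,G+G^2\log n\big).
\]
For the third, consider the multilinear interpolant
\begin{equation}\label{eq:interp}
a=h^{-d}\sum_jA_j\,\phi_*(\cdot/h-j).
\end{equation}
The function $na$ is a bounded multiple of a $3nh$-atom at $x_i$. Hence \eqref{eq:atom} and \eqref{eq:wu} yield
\[
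\Big|\sum_ju_jA_j\Big|\le\Big|\int_Xwa\,dx\Big|+Ch^2\sum_j|A_j|\le\frac{Ch^2}n.
\]
This proves \eqref{eq:quadratic}.

\emph{Step 2: decay of the differences.}
Let $\Lambda$ be the maximum of $n_i|\nabla U|_i$ over the interior nodes. Let it be attained at $i$, and put $\ve=|\nabla U|_i$. Suppose that $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge16C_1$ is a constant to be chosen. By \eqref{eq:log} we have $\ve\le C$, so $n_i\ge\Lambda_0/C$. By Corollary \ref{C:small} (small differences), we can fix $\Lambda_0$ so large that this forces
\[
n:=\frac{4C_1}\ve\ge n_*,\qquad4C_1\,\ve\log n\le\frac14.
\]
Moreover $n=4C_1n_i/\Lambda\le n_i/4$. The nodes with $|j-i|\le2n$ satisfy $n_j\ge n_i/2$, so $G\le2\ve$ by maximality. Now \eqref{eq:quadratic} gives
\[
\ve\le\frac\ve4+8C_1^2h+\frac\ve4.
\]
Thus $\Lambda=n_i\ve\le16C_1^2\diam X$. In either case $\Lambda$ is bounded independently of $h$, which means that $|\nabla U|_i\le Ch/\rho_i$ at interior nodes.

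\emph{Step 3: cells and barycenters.}
If $\rho_i/h$ is bounded by a constant, \eqref{eq:super} follows from Proposition \ref{P:local} (localization). Otherwise we use \eqref{eq:cell} with $t=1$. By Step 2, the offsets differ from $b_k(x_i,0)\ge1/(2\lambda)$ by at most $Ch/\rho_i$. Consequently
\begin{equation}\label{eq:sandwich}
\Big(1-\frac{Ch}{\rho_i}\Big)H(x_i)V(x_i)\subset\frac{F_i-T(x_i)}h\subset\Big(1+\frac{Ch}{\rho_i}\Big)H(x_i)V(x_i).
\end{equation}
This bounds the Hausdorff distance. It also bounds the error of the barycenter, because $V(x_i)$ is symmetric and $g$ varies by $O(h)$ on $F_i$.
\end{proof}

\begin{Corollary}[weighted error estimates]\label{C:weighted}
Under the hypotheses of Theorem \ref{T:super},
\[
\Big(\sum_if_i\,|T(x_i)-T_h(x_i)|^2\Big)^{1/2}\le Ch^{3/2},\qquad\sum_if_i\,|T(x_i)-T_h(x_i)|\le Ch^2|\log h|.
\]
\end{Corollary}

\begin{proof}
The nodes with $\rho_i\le t$ carry mass at most $Ct$. Summing over dyadic values of $t\ge h$ gives $\sum_if_i\rho_i^{-2}\le C/h$ and $\sum_if_i\rho_i^{-1}\le C|\log h|$.
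\end{proof}

\begin{remark}[sharpness]\label{R:sharp}
Take $\mu=\nu$ and Voronoi weights. Then $T$ is the identity and $F_i=X\cap(x_i+[-\frac h2,\frac h2]^d)$. For uncut cells, $T_h(x_i)-x_i=\frac{h^2}{12}\nabla\log f(x_i)+O(h^3)$, so the interior order two is exact. Suppose next that $f$ is constant, $X\subset\{x^d>0\}$, and $\partial X$ contains an open piece of $\{x^d=0\}$. At least $ch^{1-d}$ nodes on this piece have $f_i\ge ch^d$ and $T_h(x_i)-x_i=\frac h4e_d$. Hence the exponent $\frac32$ is exact as well.
\end{remark}

\begin{remark}[shape of the cells]
It is noted in \cite{LN} that the geometry induced by $\varphi_h$ may degenerate even for quasi-uniform nodes. In the present setting, \eqref{eq:sandwich} excludes this for the Laguerre cells outside a boundary layer of width $Ch$: their inradius and diameter are both comparable to $h$.
\end{remark}

\section{Error Expansion and Extrapolation}\label{S:expansion}

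The leading error is governed by the second moment of the lattice Voronoi cell,
\[
M(x)=\int_{V(x)}z\otimes z\,dz.
\]
It is of class $C^{1,1}$ near $\overline X$ by Lemma \ref{L:polytope} (integrals over polytopes). We define the \emph{corrector} $\varphi_2\in L^2(X)$, up to a constant, by requiring
\begin{equation}\label{eq:corrector}
\int_X\Big(\varphi_2+\frac12M:H\Big)\dv(fH^{-1}\nabla\zeta)\,dx=\frac12\int_X(\kappa I-M):D^2\zeta\,d\mu
\end{equation}
for all $\zeta\in W^2_2(X)$ with $H^{-1}\nabla\zeta\cdot\mathbf n=0$ on $\partial X$. It exists by the $W^2_2$ estimate for \eqref{eq:dual} and the Riesz representation theorem. Taking $\zeta\in C_c^\infty(X)$, we see that $\dv\big(fH^{-1}\nabla(\varphi_2+\frac12M:H)\big)$ is a bounded function. Interior regularity gives $\varphi_2\in C^{1,\alpha}_{\rm loc}(X)$ for all $\alpha<1$. We set
\begin{equation}\label{eq:T2}
T_2=\nabla\varphi_2+HMH\,(\nabla\log g)\circ T+\frac1{12f}\sum_{k\in K}\sigma_k\,D^3\varphi[k,k,k]\,Hk.
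\end{equation}

\begin{Theorem}[error expansion]\label{T:expansion}
Let Assumption \ref{A:data} hold, let $\alpha$ be admissible, and let $X_0\subset X$ be compact. There is a number $c_h$ such that for all nodes $x_i\in X_0$
\begin{align}
\big|T_h(x_i)-T(x_i)-h^2T_2(x_i)\big|&\le Ch^{2+\alpha},\label{eq:expT}\\
\big|\varphi_h(x_i)-\varphi(x_i)-h^2\varphi_2(x_i)-c_h\big|&\le Ch^{2+\alpha}.\label{eq:expphi}
\end{align}
The constant $C$ depends on the data, $\alpha$ and $X_0$.
\end{Theorem}

\begin{remark}[interpretation of \eqref{eq:corrector}]
The cut cells create fluxes of size $h$ in a layer of width $h$. One would expect them to contribute to $\varphi_2$ through a boundary layer problem that depends on how the grid meets $\partial X$. No such problem appears in \eqref{eq:corrector}. The reason is that the displacement $\xi$ enters \eqref{eq:identity} only quadratically, so that the layer contributes $O(h^3)$.
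\end{remark}

\begin{proof}[Proof of Theorem \ref{T:expansion}]
Fix a convex open set $\Omega$ with $X_0\subset\Omega\Subset X$, and let constants depend on it. Put
\[
Z_j=U_j-\varphi_2(x_j).
\]
By Theorem \ref{T:super} (superconvergence of cells and barycenters), $|\nabla U|_j+|\nabla Z|_j\le Ch$ at all nodes in a fixed neighborhood of $\overline\Omega$. We first show that $Z$ is small in a weak sense. We then use the error equation to estimate its differences pointwise.

\emph{Step 1: second moments of the displacement.}
For every matrix field $N\in C^\alpha(X^h)$,
\begin{equation}\label{eq:average}
\int_XN:\xi\otimes\xi\,d\mu=h^2\int_XN:M\,d\mu+O\big(h^{2+\alpha}\|N\|_{C^\alpha}\big).
\end{equation}
Indeed, on $S(F_i)$ we have $\xi=-H(x_i)^{-1}(T-T(x_i))+O(h^2)$. Therefore
\[
\int_{S(F_i)}\xi\otimes\xi\,d\mu=h^2f_i\big(M(x_i)+O(h/\rho_i)\big).
\]
This follows from \eqref{eq:sandwich} if $\rho_i/h$ is large, and from $|\xi|\le Ch$ otherwise. On $S(F_i)$, the fields $N$ and $M$ differ from their values at $x_i$ by $O(h^\alpha)$. Summing over $i$ and using $\sum_if_i/\rho_i\le C|\log h|$ gives \eqref{eq:average}.

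\emph{Step 2: a weak estimate.}
Let $A$ be a lattice function with zero sum, supported at nodes of $\Omega$. We claim that
\begin{equation}\label{eq:weak}
\Big|\sum_jZ_jA_j\Big|\le Ch^\alpha\|A\|_h,\qquad\|A\|_h:=h^{-d}\max_j\big(|A_j|+h^{-1}|\nabla A|_j\big).
\end{equation}
Assume $\|A\|_h=1$, define $a$ by \eqref{eq:interp}, and let $\zeta$ solve \eqref{eq:dual}. Then $\|a\|_{C^{0,1}}+\|\zeta\|_{C^{2,\alpha}}\le C$. Inserting \eqref{eq:quad2}, Taylor's formula and \eqref{eq:average} into \eqref{eq:identity}, we obtain
\[
\int_Xwa\,dx=\frac{h^2}2\int_X(\kappa I-M):D^2\zeta\,d\mu+O(h^{2+\alpha}).
\]
By \eqref{eq:log} and \eqref{eq:wu}, we may add a constant to $\varphi_h$ so that $u$ and $w$ are $O(h^2|\log h|)$. On the support of $A$ we have $A_j=h^da(x_j)$ and $f_j=h^df(x_j)(1+O(h))$. Since $u_j=w-\cD(R,\cdot)$ on $S(F_j)$,
\begin{align*}
\sum_ju_jA_j&=\int_X\frac af(R)\,\big(w-\cD(R,\cdot)\big)\,d\mu+O(h^3|\log h|)\\
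&=\int_Xwa\,dx-\frac12\int_X\frac af\,H:\xi\otimes\xi\,d\mu+O(h^3|\log h|).
\end{align*}
By \eqref{eq:average} and \eqref{eq:corrector}, this equals $h^2\int_X\varphi_2\,a\,dx+O(h^{2+\alpha})$. Since $\int_X\varphi_2\,a\,dx=\sum_j\varphi_2(x_j)A_j+O(h)$, we arrive at \eqref{eq:weak}.

\emph{Step 3: the equation for $Z$.}
We claim that every lattice function $\Theta$ supported at nodes of $\Omega$ satisfies
\begin{equation}\label{eq:Zeq}
\big|\big\langle\sigma_k(x_j)\nabla_kZ_j,\nabla\Theta\big\rangle\big|\le Ch^{1+\alpha}\sum_j|\nabla\Theta|_j.
\end{equation}
Introduce the functions
\[
\Phi_k=\sigma_k\,k\cdot\nabla\varphi_2-q_k,\qquad J=\frac12\sum_{k\in K}\Phi_k\,k,
\]
which are of class $C^\alpha_{\rm loc}(X)$ and do not depend on $h$. By \eqref{eq:coeff} and $|\nabla U|_j\le Ch$,
\[
\sigma_{j,k}\nabla_kU_j-\Psi_{j,k}=\sigma_k(x_j)\nabla_kZ_j+h\Phi_k(x_j)+O(h^{1+\alpha}).
\]
By \eqref{eq:error}, the pairing of the left-hand side with $\nabla\Theta$ vanishes. Thus
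\begin{equation}\label{eq:Zeq0}
\big\langle\sigma_k(x_j)\nabla_kZ_j,\nabla\Theta\big\rangle+h\big\langle\Phi_k(x_j),\nabla\Theta\big\rangle=O\Big(h^{1+\alpha}\sum_j|\nabla\Theta|_j\Big).
\end{equation}

We next show that $\dv J=0$. The quotients $h^{-1}\nabla_kZ$, regarded as piecewise constant functions on $\Omega$, are uniformly bounded. They converge weakly to zero as $h\to0$, as one sees by taking $A_j=h^{d-1}(\psi(x_{j-k})-\psi(x_j))$ with $\psi\in C_c^\infty(\Omega)$ in \eqref{eq:weak}. Now take $\Theta_j=h^{d-2}\psi(x_j)$ in \eqref{eq:Zeq0} and let $h\to0$. The first term and the right-hand side tend to zero, and we are left with $\int_\Omega J\cdot\nabla\psi\,dx=0$. Since $\Omega$ can be enlarged at will, $\dv J=0$ in $X$.

Finally, write each $\nabla_k\Theta_j$ as a sum of unit differences along a lattice path that depends only on $k$. Moving the evaluation point of $\Phi_k$ by $O(h)$ costs $O(h^\alpha)$, so
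\[
\big\langle\Phi_k(x_j),\nabla\Theta\big\rangle=\sum_j\sum_{l=1}^dJ^l(x_j)\nabla_{e_l}\Theta_j+O\Big(h^\alpha\sum_j|\nabla\Theta|_j\Big).
\]
With an error of the same size, we replace $J^l(x_j)$ by its mean over the common face of the cubes of side $h$ centered at $x_j$ and $x_{j+e_l}$. The resulting sum vanishes, by summation by parts and the divergence theorem on each cube. Together with \eqref{eq:Zeq0}, this proves \eqref{eq:Zeq}.

\emph{Step 4: differences of $Z$.}
Let $t_j=\dist(x_j,\mRd\setminus\Omega)$, and suppose that $n_*h\le r\le t_i/4$. We apply Lemma \ref{L:dipole} (representation of differences) with $n=r/h$. Then $\|A\|_h\le Chr^{-d-2}$ and $\sum_j|\nabla\Theta|_j\le C|\log h|$. Using $|\sigma_k(x_j)-\sigma_k(x_i)|\le Ch|j-i|$, \eqref{eq:Zeq} and \eqref{eq:weak} in \eqref{eq:repr}, we get
\[
|\nabla Z|_i\le Cr\max_{|x_j-x_i|\le2r}|\nabla Z|_j+Ch^{1+\alpha}\big(|\log h|+r^{-d-2}\big).
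\]
Let $\Lambda=\max_{x_j\in\Omega}t_j^{d+2}|\nabla Z|_j$ be attained at $i$, and take $r=\ve t_i$ with $0<\ve\le\frac14$. If $r<n_*h$, then $\Lambda\le C_\ve h^{d+3}$. Otherwise the last inequality applies, with $t_j\ge t_i/2$ in the maximum, and gives
\[
\Lambda\le C\ve\Lambda+C_\ve h^{1+\alpha}|\log h|.
\]
We fix $\ve$ small and absorb the first term. The admissible exponents form an open interval, so we may run the argument with a slightly larger $\alpha$ to remove the logarithm. We conclude that $|\nabla Z|_i\le Ch^{1+\alpha}$ on compact subsets of $\Omega$. Summation along grid paths gives \eqref{eq:expphi}. We also obtain
\begin{equation}\label{eq:gradU}
\nabla_kU_i=h\,k\cdot\nabla\varphi_2(x_i)+O(h^{1+\alpha})\qquad\forall x_i\in X_0,\ k\in K.
\end{equation}

\emph{Step 5: barycenters.}
Let $\mathfrak m(x,\tau,b)$ be the barycenter of $P(b)$ with weight $g(T(x)+\tau p)$. By \eqref{eq:cell},
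\[
T_h(x_i)=T(x_i)+h\,\mathfrak m\big(x_i,h,b(x_i,h)+\nabla U_i\big).
\]
By Lemma \ref{L:polytope}, $\mathfrak m$ is of class $C^{1,1}$ near the points $(x,0,b(x,0))$, where it vanishes. The facet $P_k(b(x,0))$ is invariant under $p\mapsto Hk-p$, and $g(T)\,|HV|=f$. At these points we therefore have
\[
\partial_\tau\mathfrak m=HMH\,(\nabla\log g)\circ T,\qquad\partial_{b_k}\mathfrak m=\frac{\sigma_k}{2f}\,Hk.
\]
Adding $k\cdot v$ to each $b_k$ translates $P(b)$ by $v$, so $\sum_k(k\cdot v)\,\partial_{b_k}\mathfrak m=v$. In view of \eqref{eq:gradU},
\[
b_k(x_i,h)+\nabla_kU_i=b_k(x_i,0)+\frac h6D^3\varphi(x_i)[k,k,k]+h\,k\cdot\nabla\varphi_2(x_i)+O(h^{1+\alpha}).
\]
A first order Taylor expansion of $\mathfrak m$ now yields \eqref{eq:expT} with $T_2$ as in \eqref{eq:T2}.
\end{proof}

\begin{Corollary}[Richardson extrapolation and Hessian recovery]\label{C:Richardson}
Under the hypotheses of Theorem \ref{T:expansion}, for all $x\in X_0\cap h\mZd$ and $k\in K$,
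\begin{gather*}
\Big|T(x)-\frac{4T_{h/2}(x)-T_h(x)}3\Big|\le Ch^{2+\alpha},\\
\Big|D^2\varphi(x)k\cdot k-\frac{\varphi_h(x+hk)-2\varphi_h(x)+\varphi_h(x-hk)}{h^2}\Big|\le Ch^{1+\alpha}.
\end{gather*}
\end{Corollary}

\begin{proof}
The first bound follows from \eqref{eq:expT} on the two grids, because the terms containing $T_2$ cancel. For the second, add \eqref{eq:gradU} for $k$ and $-k$, and use Taylor's formula for $\varphi$.
\end{proof}

We close this section with some comments on the scope of these results.
\begin{enumerate}[$\bullet$]
\item The estimates of \cite{LN,BM} hold for arbitrary nodes and require only Lipschitz bounds. Ours require smooth data and a grid. Translation invariance enters in Lemma \ref{L:Liouville}, and central symmetry in Proposition \ref{P:equation} and \eqref{eq:sandwich}.
\item No genericity condition is imposed on $D^2\varphi$. The combinatorial type of $V(x)$ may change on an arbitrary subset of $X$.
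\item The grid is not modified near the boundary, and the solver is the standard one. Corollary \ref{C:Richardson} only combines its output on two grids.
\item The expansion is an interior result. We do not know whether its remainder is $O(h^3)$.
\end{enumerate}

\section{A Lower Bound for Fully-Discrete Schemes}\label{S:fully}

The bound \eqref{eq:LN} and its first order improvement treat the two schemes alike. We finally show that their actual orders differ. Let $\nu_h$ be any finitely supported probability measure on the points $y_j=hj$, $j\in\mZd$. Let $\gamma_h=(\gamma_{h,ij})$ be any optimal plan between $\mu_h$ and $\nu_h$. Its barycentric map is
\[
\widetilde T_h(x_i)=\frac1{f_i}\sum_j\gamma_{h,ij}\,y_j.
\]

\begin{Theorem}[no superconvergence for fully-discrete schemes]\label{T:fully}
Let Assumption \ref{A:data} hold, and suppose that $\partial_{11}\varphi<\frac12$ at some point of $X$. Then there are a cube $X_0\Subset X$ and $c>0$ such that, for all small $h$ and all choices of $\nu_h$ and $\gamma_h$,
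\[
\sum_{x_i\in X_0}f_i\,|T(x_i)-\widetilde T_h(x_i)|\ge ch.
\]
\end{Theorem}

\begin{proof}
Choose $\ve>0$ and an axis-parallel cube $X_0$ on which $\partial_{11}\varphi\le\frac12-\ve$. Along a grid line in direction $e_1$, the numbers $T^1(x_i)/h$ increase within $X_0$ by steps between $\lambda^{-1}$ and $\frac12-\ve$. Their range covers at least $c/h$ intervals $[m+\ve,m+1-\ve]$ with $m\in\mathbb Z$. Each of these intervals contains the values at two consecutive nodes $x_i$ and $x_i+he_1$.

Suppose that $\widetilde T_h^1/h$ belongs to $(m,m+1)$ at both nodes. Then $x_i$ sends mass to a point $y$ with $y^1\ge(m+1)h$, and $x_i+he_1$ sends mass to a point $\tilde y$ with $\tilde y^1\le mh$. This gives $(\tilde y-y)\cdot e_1<0$, which contradicts the monotonicity of the support of an optimal plan. Hence the error is at least $\ve h$ at one of the two nodes. Counting all lines and intervals, we find $ch^{-d}$ distinct such nodes, each of mass at least $ch^d$.
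\end{proof}

The hypothesis holds, for instance, for $T(x)=x/3$ and all optimal maps $C^1$-close to it. For such data the semi-discrete map is second order in the interior, while the fully-discrete map is at best first order there. Integrating the target density exactly over the cells thus gains a full order of accuracy.

\end{document}
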